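# The Price of Not Knowing the Interaction Force: Safety Filters versus Clairvoyant Control under State and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-function guarantees for torque-limited manipulators commonly assume that the filter's programme is feasible at every instant. We ask only that some torque signal, chosen in hindsight, could have absorbed the same joint load.

We first treat nonlinear manipulators whose inertia is known up to a relative error below $1/2$ in a weighted norm. From an explicit set of initial states, a locally Lipschitz filter enforces position and velocity limits under every load. At each joint, its accumulated torque excess is at most that of any clairvoyant controller confined to a fraction $\beta$ of its momentum box. If positions are limited, the clairvoyant controller is charged an explicit torque reserve. With exact inertia, $\beta$ can approach $1/2$, which is optimal.

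We then consider known constant inertia without position limits, and ask how far the velocity limits must be enlarged for a causal controller to match a clairvoyant one with the same actuators. A finite factor exists exactly when the convex torque set is a polytope. For $n$ joints with box limits, its supremum $c_n$ over all inertia matrices is finite, and $\log_2\log_2c_n=n+O(\log n)$. A relative torque reserve $\varepsilon$ reduces the factor to $O(n^{5/2}\varepsilon^{-1}\log(n/\varepsilon))$.

## I. Introduction

A robot in contact with a person must respect its position, velocity and torque limits without knowing what force comes next. Some forces defeat every controller. The most that can be asked of a safety filter is therefore that it succeed whenever success is physically possible.

Control barrier function (CBF) filters [2] are analysed under a stronger hypothesis. Lawan et al. [1] keep position–velocity barriers hard, soften the torque bounds, and assume that the wrench always lies in the set for which their hard programme is feasible. Observer-based and learning-based filters likewise assume a pointwise barrier inequality [3], [4]. Constructive designs secure that inequality from bounds on the dynamics [5]. Pointwise feasibility, however, is a property of the chosen filter. An impact or a vibration can destroy it even when the robot would remain safe with zero torque.

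Comparison with a clairvoyant controller that has smaller resources is standard in scheduling [6], and competitive control treats quadratic costs [7]. The closest work concerns pursuit. Rote [8] showed that, in the Euclidean plane, a bounded measurement error lets an evader draw away from an equally fast pursuer at rate $\Theta(t^{1/3})$; see also [9]. For polytopes, error diffusion has bounded error [10] and the associated subgradient flows have bounded sensitivity to cumulative perturbations [11]. The latter property can fail with infinitely many pieces [12]. The bounds in [10], [11] concern fixed rules, and their constants may depend on the geometry.

We study all causal controllers, uniformly over the geometry imposed by the inertia. Every upper bound controls the difference between the true momentum and the unobserved clairvoyant momentum, since the load cancels in this difference. The main lower bound uses a rapidly varying load to occupy one momentum coordinate. This leaves the controller with a more complicated effective torque set, and the step is repeated.

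The *main contributions* are:

1. A closed-form filter for nonlinear manipulators with bounded inertia error. Its torque excess never exceeds that of a clairvoyant controller that faces the same load with a smaller momentum box and, if positions are limited, a reserve (Theorem 1). Neither handicap can be removed (Proposition 1).
2. For constant inertia and velocity limits, a proof that equal actuators give a finite factor exactly for polytopic torque sets (Theorem 2). For box limits, the worst factor over all inertias is finite and doubly exponential in the number of joints (Theorem 3).
3. In the same setting, an explicit feedback whose factor is polynomial in the dimension and the inverse reserve, for every symmetric convex torque set (Theorem 4).

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\mathcal B$ its closed unit ball. Absolute values and inequalities of arrays are element-wise, and $s_+=\max\{s,0\}$. A *body* is a compact convex set with nonempty interior; it is *symmetric* if it equals its negative. For a compact convex set $Z$, $\Pi_Z$ is the Euclidean projection and $Z^\theta$ is the set of maximisers of $\langle\theta,\cdot\rangle$ on $Z$. A *zonotope* is a sum of segments $[-a_j,a_j]$. By John's theorem, every symmetric body $\mathcal K\subset\mathbb R^d$ satisfies $\mathcal E\subset\mathcal K\subset\sqrt d\,\mathcal E$ for a centred ellipsoid $\mathcal E$.

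## II. Problem Formulation

Consider the $n$-joint manipulator

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+\tau_d(t)=u+J(q)^\top F_h(t).\tag{1}$$

Let $\mathcal J_p$ be the set of position-limited joints, and put

$$\mathcal Q=\{q:|q_i|\le q_{\max,i},\ i\in\mathcal J_p\},\qquad \mathcal C=\{(q,\dot q):q\in\mathcal Q,\ |\dot q|\le\dot q_{\max}\}.$$

The torque limits are $|u|\le\bar\tau$.

**Assumption 1.** The inertia $M$ and its known estimate $\hat M$ are smooth, symmetric and positive definite. The maps $C,G,J$ are locally Lipschitz, and $\tau_d,F_h$ are measurable and locally bounded. The nominal impedance torque $u_{\rm nom}(q,\dot q,t)$ is measurable in $t$ and locally Lipschitz in the state, locally uniformly in $t$.

The momentum $p=M(q)\dot q$ satisfies exactly

$$\dot p=u+\ell,\qquad \ell:=J^\top F_h-\tau_d-G+(\dot M-C)\dot q.\tag{2}$$

We call the signal $\ell(t)$ the *load*. A *comparator* for $\ell$ is a pair $(p^*,u^*)$, with $p^*$ locally absolutely continuous, such that $\dot p^*=u^*+\ell$. It may be chosen with knowledge of the whole load.

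If $M$ is constant and $\ell$ does not depend on the motion, comparators are alternative motions of the same robot. In general, the comparator faces the load realised along the actual motion. Every motion is a comparator for its own load, so the existence of a comparator within the limits is necessary for safety. We ask how nearly it is sufficient.

**Soft torque limits.** As in [1], the state must stay in $\mathcal C$ and torque may be exceeded as a last resort. We seek a filter whose accumulated excess is bounded by that of every comparator in a prescribed momentum box.

**Hard torque limits.** Let $\mathcal U\subset\mathbb R^d$ be a body and $\mathcal K\subset\mathbb R^d$ a symmetric body.

- A measurable, locally bounded load is *$\varepsilon$-admissible* if it has a comparator with $p^*(0)=0$, $p^*\in\mathcal K$ and $u^*\in(1-\varepsilon)\mathcal U$ at all times.
- A *causal controller* maps loads to measurable $\mathcal U$-valued signals, so that loads agreeing a.e. on $[0,t]$ give torques agreeing a.e. on $[0,t]$. Arbitrary memory and exact load measurement are allowed.
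- It has *factor* $c$ if $p(t)=\int_0^t(u+\ell)\in c\mathcal K$ for all $t$ and all $\varepsilon$-admissible loads.

Let $c_\varepsilon(\mathcal U,\mathcal K)$ be the infimum of achievable factors. For constant inertia and a velocity box $\mathcal V$, the choice $\mathcal K=M\mathcal V$ makes it the required enlargement of the velocity limits. Define

$$c_n:=\sup c_0(\mathcal U,M\mathcal V),$$

over all symmetric positive-definite $M$ and all centred boxes $\mathcal U,\mathcal V\subset\mathbb R^n$.

The factor is unchanged by a common linear change of coordinates. Rescaling time shows that it is also unchanged by dilating $\mathcal K$. Hence

$$\mathcal K'\subset\mathcal K\subset\lambda\mathcal K'\quad\Longrightarrow\quad \lambda^{-1}c_\varepsilon(\mathcal U,\mathcal K')\le c_\varepsilon(\mathcal U,\mathcal K)\le\lambda\, c_\varepsilon(\mathcal U,\mathcal K').\tag{3}$$

These transformations take static feedbacks to static feedbacks.

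## III. Methodology

### A. Momentum Filter with a Saturation Plateau

For $i\notin\mathcal J_p$, set $v_i=\dot q_{\max,i}$ and $r_i=0$. For $i\in\mathcal J_p$, adapting the power-law barrier of [1], set

$$v_i=\tfrac12\dot q_{\max,i},\qquad r_i(q)=-v_i\operatorname{sgn}(q_i)\,|q_i/q_{\max,i}|^l,\qquad l\ge2.$$

**Assumption 2.** There are $b\in\mathbb R^n_{>0}$ and $\rho\in[0,1/2)$ such that $|\hat M^{-1}|\,b\le v$ and $|M\hat M^{-1}-I|\,b\le\rho b$ on $\mathcal Q$.

Define the normalised momentum

$$\sigma_i=\big[\hat M(q)(\dot q-r(q))\big]_i/b_i.$$

Choose $\gamma>0$ and $0<\alpha_0<\alpha_1<\alpha_2<1$ with

$$\beta:=\tfrac12(\alpha_2-\alpha_1)-\rho>0.\tag{4}$$

Let $\psi$ equal $1$ on $(-\infty,\alpha_0]$, equal $-1$ on $[\alpha_1,\infty)$, and be affine in between. On $\{\|\sigma\|_\infty<1\}$ the filter is

$$u_i=\Pi_{[-\bar\tau_i\psi(-\sigma_i),\ \bar\tau_i\psi(\sigma_i)]}(u_{{\rm nom},i})-b_i\chi(\sigma_i),\qquad \chi(s)=\gamma\operatorname{sgn}(s)\frac{(|s|-\alpha_2)_+}{1-|s|}.\tag{5}$$

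The interval in (5) is never empty, and the law is locally Lipschitz in the state. It uses none of $C,G,J,\tau_d,F_h$. The pole of $\chi$ is borrowed from funnel control [13]. The essential feature is the plateau $\alpha_1\le|\sigma_i|\le\alpha_2$, on which joint $i$ brakes with exactly its rated torque.

The reserve associated with the position limits is

$$\Delta_i:=\sup_{(q,\dot q)\in\mathcal C}\big|[D(Mr)(q)\,\dot q]_i\big|,$$

where $D$ denotes the Jacobian. It vanishes if $\mathcal J_p=\emptyset$.

### B. Inertia-Independent Bound without Reserve

Given a finite set $\mathcal A\subset\mathbb R^d\setminus\{0\}$, say that $\theta,\theta'\in\mathbb R^d$ *conflict* if $\langle a,\theta\rangle\langle a,\theta'\rangle<0$ for some $a\in\mathcal A$. We need a convex set whose faces in conflicting directions are far apart. Related sets appear in [10], [14]. Here the size must not depend on the angles in $\mathcal A$.

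**Lemma 1.** Let $m\ge\max\{d,2\}$, and let $\mathcal A$ have at most $m$ elements. There is a symmetric compact convex set $Z\subset m^{5(2^{d-1}-1)}\mathcal B$ with $\operatorname{dist}(Z^\theta,Z^{\theta'})\ge1$ whenever $\theta,\theta'$ conflict.

*Proof.* If $\mathcal A=\emptyset$, take $Z=\{0\}$. If $d=1$, take $Z=[-1,1]$. Otherwise we eliminate one coordinate, as in Fourier–Motzkin elimination.

A uniform unit vector $\xi$ satisfies $\Pr(|\xi_1|<t)\le t\sqrt d$. By a union bound, some unit vector has $|\langle a,\xi\rangle|\ge\|a\|/(md)$ for all $a\in\mathcal A$. Take it as the first axis, and rescale the elements of $\mathcal A$ to $a_j=(1,-h_j)$, so that $\|a_j\|\le md$.

Let $Z'\subset\mathbb R^{d-1}$ be given by induction for the at most $m^2$ nonzero differences $h_i-h_j$. Put

$$Z=\sum_j[-a_j,a_j]+\{0\}\times LZ',\qquad L=1+2m^2d.$$

With $R'=(m^2)^{5(2^{d-2}-1)}$, the radius of $Z$ is at most $m^2d+LR'\le m^5R'$, which is the stated bound.

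For $\theta=(y,x)$, each $z\in Z^\theta$ has the form $\sum_jt_ja_j+(0,Lw)$. Here $w\in(Z')^x$ and $|t_j|\le1$, with $t_j=\operatorname{sgn}(y-\langle h_j,x\rangle)$ whenever this sign is nonzero. Use primes for a conflicting direction $\theta'$ and a point $z'\in Z^{\theta'}$.

If $x,x'$ conflict for the differences, the last $d-1$ coordinates give $\|z-z'\|\ge L-2m^2d=1$.

Otherwise, order the indices by increasing $\langle h_j,x+x'\rangle$. Both $\langle h_j,x\rangle$ and $\langle h_j,x'\rangle$ are then nondecreasing in $j$. After exchanging $\theta,\theta'$ if necessary, some $j$ has $y>\langle h_j,x\rangle$ and $y'<\langle h_j,x'\rangle$. Thus $t_i=1$ for $i\le j$ and $t_i'=-1$ for $i\ge j$. So $t_i\ge t_i'$ for all $i$, and the first coordinates of $z,z'$ differ by $\sum_i(t_i-t_i')\ge2$. ∎

Now let $\mathcal U$ be a polytope and let $\mathcal A$ contain one vector per edge direction. Let $Z$ be six times the set of Lemma 1, and put

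$$\Theta(y)=\{\theta:\operatorname{dist}(y,Z^\theta)<3\}.$$

No two elements of $\Theta(y)$ conflict. Appendix C deduces that a single vertex $w(y)$ minimises $\langle\theta,\cdot\rangle$ on $\mathcal U$ for all $\theta\in\Theta(y)$. The feedback is

$$u(p)=\frac{\sum_y(1-\|p-y\|)_+\,w(y)}{\sum_y(1-\|p-y\|)_+},\qquad y\in d^{-1}\mathbb Z^d.\tag{6}$$

### C. Inertia-Independent Bound with Reserve

Let $\mathcal U,\mathcal K$ be symmetric bodies. Diagonalising their John ellipsoids simultaneously gives coordinates in which

$$\mathcal B\subset\mathcal U\subset\sqrt d\,\mathcal B,\qquad S\mathcal B\subset\mathcal K\subset\sqrt d\,S\mathcal B,\qquad S=\operatorname{diag}(s_1,\dots,s_d),$$

with $0<s_1\le\dots\le s_d$. Set $R=16d/\varepsilon$ and

$$u(p)=\Pi_{\mathcal U}\Big(-\frac d\varepsilon\lambda(p)\Big),\qquad \lambda_i(p)=\sinh\frac{p_i}{Rs_i}.\tag{7}$$

The underlying hyperbolic-cosine potential is familiar from vector balancing [15]. We use a nested family of such potentials to remove all dependence on $S$.

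## IV. Main Results

### A. Nonlinear Manipulators

**Theorem 1.** Consider (1) with the filter (5) under Assumptions 1 and 2. Suppose $q(0)\in\mathcal Q$ and $\|\sigma(0)\|_\infty\le\alpha_1$. Then:

(i) The solution is unique, exists for all $t\ge0$, and remains in $\mathcal C$.

(ii) $u=u_{\rm nom}$ whenever $|u_{\rm nom}|\le\bar\tau$ and $\|\sigma\|_\infty\le\alpha_0$.

(iii) For every joint $i$, every $T$, and every comparator for the realised load with $|p_i^*|\le\beta b_i$ on $[0,T]$,

$$\int_0^T(|u_i|-\bar\tau_i)_+\,dt\ \le\ \int_0^T(|u_i^*|+\Delta_i-\bar\tau_i)_+\,dt.\tag{8}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Suppose $\Delta_i\le\bar\tau_i$. Then joint $i$ respects its torque limit on $[0,T]$ provided that

$$\Big|\int_s^t\ell_i\Big|\le2\beta b_i+(\bar\tau_i-\Delta_i)(t-s),\qquad0\le s\le t\le T.\tag{9}$$

Indeed, let $W(t)=\int_0^t\ell_i$ and $y(t)=\min_{s\in[0,T]}\{W(s)+\beta b_i+(\bar\tau_i-\Delta_i)|t-s|\}$. Then $p_i^*=W-y$ and $u_i^*=-\dot y$ satisfy $|p_i^*|\le\beta b_i$ and make the right side of (8) zero. Condition (9) is a burst-and-rate bound in the sense of [16]. It does not restrict the instantaneous wrench.

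**Proposition 1.** Consider $\ddot q=u+\ell$, starting at rest, and any causal controller with $|u|\le1$.

(i) Let $b,\eta>0$ and $\beta>1/2$. Some load forces $|\dot q|>b$, although it has a comparator starting at rest with $|p^*|\le\beta b$ and $|u^*|\le\eta$.

(ii) Let $0<\varepsilon\le1/2$. Some load forces a travel of at least $(1-\varepsilon)/(2\varepsilon)$, although it has a comparator starting at rest with $|u^*|\le1-\varepsilon$, $|p^*|\le1$ and $|\int_0^tp^*|\le3/2$.

*Proof.* See Appendix B. ∎

Thus the limit $\beta\to1/2$ allowed by (4) for $\rho=0$ is optimal. Moreover, with no reserve, no finite enlargement of the position limits suffices.

### B. The Factor in Joint Velocity

For constant $M=\hat M$, no position limits and $\mathcal V=[-1,1]^n$, apply Theorem 1 with $b=|M|\mathbf 1/\beta$ and let $\beta\to1/2$. For any torque box this gives

$$c_0(\mathcal U,M\mathcal V)\le2\,\big\||M^{-1}||M|\big\|_\infty.\tag{10}$$

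This bound deteriorates with inertial coupling. The next theorems determine what holds uniformly in $M$.

**Theorem 2.** Let $\mathcal U\subset\mathbb R^d$ be a body and $\mathcal K$ a symmetric body, with $d\ge2$. Then $c_0(\mathcal U,\mathcal K)<\infty$ if and only if $\mathcal U$ is a polytope. If $\mathcal U$ has $N$ facets and $m$ edge directions, then

$$\tfrac14\big(N^{1/d}-2\big)\le c_0(\mathcal U,\mathcal B)\le7m^{5(2^{d-1}-1)}.$$

The upper bound is achieved by the Lipschitz feedback (6).

**Theorem 3.** For every $n\ge4$,

$$\frac1{4n}\Big(\exp\frac{2^n}{96n}-2\Big)\le c_n\le n^{5\cdot2^{n-1}}.$$

In particular, $\log_2\log_2c_n=n+O(\log n)$.

**Theorem 4.** For symmetric bodies $\mathcal U,\mathcal K\subset\mathbb R^d$ and $0<\varepsilon<1$, the locally Lipschitz feedback (7) gives

$$c_\varepsilon(\mathcal U,\mathcal K)\le17\,d^{5/2}\varepsilon^{-1}\ln(21d/\varepsilon).$$

*Proofs.* See Appendices C, D and E. ∎

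Since (2) is exact, these feedbacks also apply to the nonlinear robot.

**Corollary 1.** Let Assumption 1 hold with $M$ known, and let $\mathcal U=[-\bar\tau,\bar\tau]$. Let $k$ be a locally Lipschitz $\mathcal U$-valued feedback with factor $c$ for $(\mathcal U,\mathcal K)$ and reserve $\varepsilon\in[0,1)$. Suppose that:

- $c\mathcal K\subset M(q)\prod_i(-v_i,v_i)$ for all $q\in\mathcal Q$;
- $u=k\big(M(q)(\dot q-r(q))\big)$, with $q(0)\in\mathcal Q$ and $\dot q(0)=r(q(0))$;
- the realised load has a comparator with $p^*(0)=0$, $p^*\in\mathcal K$ and $|u^*|\le(1-\varepsilon)\bar\tau-\Delta$.

Then the position, velocity and torque limits hold at all times.

*Proof.* The variable $M(\dot q-r)$ obeys (2) with load $\ell-\frac d{dt}(Mr)$, for which $(p^*,u^*+\frac d{dt}(Mr))$ is a comparator. On any interval $[0,T]$ on which the state lies in $\mathcal C$, this load, extended by zero, is $\varepsilon$-admissible. Hence $|\dot q-r|<v$ at time $T$. The velocity limits are then strict, and any joint at a position limit moves inward. So the state stays in $\mathcal C$ beyond $T$. Since $\mathcal C$ is closed, it never leaves. ∎

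## V. Tuning Guidelines

**Thresholds.** Choose $b$ as large as Assumption 2 permits. Since $\alpha_1+2\beta+2\rho=\alpha_2<1$, the momentum box is shared among unfiltered impedance behaviour, impulse absorption and inertia error. The gain $\gamma$ does not affect (8). Note that $\rho$ bounds a matrix error, which can exceed the relative error in the physical parameters.

**Position limits.** The reserve $\Delta$ scales quadratically with the velocity limits. A larger $l$ concentrates the retreat velocity $r$ near the limits, but $\Delta$ can grow in proportion to $l$.

**Choice of feedback.** For moderate coupling, (5) has the smallest guaranteed factor. By (10), the lower bound of Theorem 3 requires extremely ill-conditioned inertia. Its meaning is that any design with a polynomial factor for all inertias must keep a torque reserve.

## VI. Analytical Example

Take one joint with unit inertia, no position limit, and $\dot q_{\max}=\bar\tau=b=1$, starting at rest. Choose $(\alpha_0,\alpha_1,\alpha_2)=(0.1,0.15,0.95)$, so that $\beta=0.4$. Apply

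$$\ell(t)=\ell_0+A\cos\Omega t,\qquad|\ell_0|\le1,\qquad0<A\le0.4\,\Omega.$$

The pair $u^*=-\ell_0$, $p^*=(A/\Omega)\sin\Omega t$ is a comparator. By Theorem 1, the filter (5) respects both limits for every nominal controller, however large $A$ is.

In contrast, the velocity barrier conditions with rate $\gamma_v$ used in [1] imply $|\ddot q|\le2\gamma_v$. Any filter enforcing them needs a peak torque of at least $A-2\gamma_v$.

## VII. Conclusion

Feasibility in hindsight can replace pointwise feasibility, at a quantified price. For momentum boxes with exact inertia the price is a factor of two, plus a reserve if positions are limited. For velocity boxes and constant inertia, the worst-case price is doubly exponential in the number of joints with equal actuators, and polynomial with any fixed reserve.

We have not shown that the exponents in Theorem 4, or the halving of $v_i$ on position-limited joints, are optimal. Tracking accuracy while the filter intervenes and experimental validation remain to be studied.

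## Appendix

Differential inequalities hold almost everywhere.

### A. Proof of Theorem 1

*1) Statement (i).* There is a unique maximal Carathéodory solution in the open set $\{\|\sigma\|_\infty<1\}$. While $q\in\mathcal Q$, Assumption 2 gives

$$|\dot q-r|\le\|\sigma\|_\infty|\hat M^{-1}|b<v.$$

At $q_i=\pm q_{\max,i}$ we have $r_i=\mp v_i$, so $\pm\dot q_i<0$. Hence $q$ cannot leave $\mathcal Q$. Also $|\dot q|<v+|r|\le\dot q_{\max}$, so the state stays in $\mathcal C$.

Suppose the maximal interval is bounded. Then the state is bounded on it. Let $D_b=\operatorname{diag}(b)$ and $E=D_b^{-1}(M\hat M^{-1}-I)D_b$, so that $\|E\|_\infty\le\rho$. By (1) and (5),

$$\dot\sigma=-(I+E)^{-1}\chi(\sigma)+O(1),\qquad\|(I+E)^{-1}-I\|_\infty\le\frac\rho{1-\rho}.$$

Considering a coordinate of largest modulus gives

$$\frac d{dt}\|\sigma\|_\infty\le-\frac{1-2\rho}{1-\rho}\chi(\|\sigma\|_\infty)+O(1).$$

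Since $\chi(s)\to\infty$ as $s\to1$, the solution stays in a compact subset of the domain. This contradicts maximality.

*2) Statement (ii).* If $|\sigma_i|\le\alpha_0$, the interval in (5) is $[-\bar\tau_i,\bar\tau_i]$ and $\chi(\sigma_i)=0$.

*3) Statement (iii).* Let $e=M(\dot q-r)-p^*$ and $o_i=(|u_i|-\bar\tau_i)_+$. Then $\dot e=u-u^*-\frac d{dt}(Mr)$. Since $D_b^{-1}M(\dot q-r)=(I+E)\sigma$,

$$|e_i/b_i-\sigma_i|\le\rho+\beta=\tfrac12(\alpha_2-\alpha_1).\tag{11}$$

Put $V=\big(|e_i|-\frac12(\alpha_1+\alpha_2)b_i\big)_+$. By (11), $V(0)=0$.

Where $V>0$, (11) gives $\operatorname{sgn}(e_i)\sigma_i>\alpha_1$. Thus $\operatorname{sgn}(e_i)u_i=-\bar\tau_i-o_i$, and $\dot V\le-o_i+|u_i^*|+\Delta_i-\bar\tau_i$.

Where $V=0$, (11) gives $|\sigma_i|\le\alpha_2$, so $o_i=0$. Moreover $\dot V=0$ a.e. on this set.

In both cases $\dot V+o_i\le(|u_i^*|+\Delta_i-\bar\tau_i)_+$. Integrating and using $V(T)\ge0$ proves (8). ∎

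### B. Proof of Proposition 1

In both parts the load is zero until a time $t_0$. By causality, $\dot q(t_0)$ does not depend on the later load. We assume $\dot q(t_0)\ge0$; otherwise reverse all signs below.

(i) Take $t_0=\beta b/\eta$, with $u^*=-\eta$ before $t_0$ and $u^*=0$ afterwards. Apply $\ell=2\beta b/\delta$ on $[t_0,t_0+\delta]$ and zero load later. The comparator moves from $-\beta b$ to $\beta b$. But $\dot q(t_0+\delta)\ge2\beta b-\delta>b$ for small $\delta$.

(ii) Take $t_0=2$, with $u^*=-1/2$ before $t_0$ and $u^*=-(1-\varepsilon)$ afterwards. Apply $\ell=2-\varepsilon$ on $[2,3]$ and $\ell=1-\varepsilon$ later. The comparator reaches speed $1$ and stops at position $-3/2$. The robot has $\ddot q\ge1-\varepsilon$ on $[2,3]$ and $\ddot q\ge-\varepsilon$ later. It therefore travels at least

$$\frac{1-\varepsilon}2+\frac{(1-\varepsilon)^2}{2\varepsilon}=\frac{1-\varepsilon}{2\varepsilon}.\qquad∎$$

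### C. Proof of Theorem 2

*1) Upper bound.* Fix $y$. Each $\langle a,\cdot\rangle$, $a\in\mathcal A$, is either nonnegative or nonpositive on $\Theta(y)$. For each $a$ for which it is not identically zero, pick an element of $\Theta(y)$ where it is nonzero. Let $\bar\theta$ be the sum of the picked elements, and let $w(y)$ be a vertex minimising $\langle\bar\theta,\cdot\rangle$.

Every edge vector $a$ leaving $w(y)$ has $\langle a,\bar\theta\rangle\ge0$. By the choice of $\bar\theta$, it then has $\langle a,\theta\rangle\ge0$ for all $\theta\in\Theta(y)$. So $w(y)$ minimises all these functionals.

The denominator in (6) is at least $1/2$, and the number of nonzero terms is uniformly bounded. Thus (6) is Lipschitz and $\mathcal U$-valued.

Take a comparator with $p^*(0)=0$, $p^*\in\mathcal B$ and $u^*\in\mathcal U$. Put $e=p-p^*$, $z=\Pi_Ze$ and $\theta=e-z$, so that $z\in Z^\theta$. While $\|\theta\|\le1$, we have $\|p-z\|\le2$. Every $y$ contributing to (6) then has $\theta\in\Theta(y)$, so $u(p)$ minimises $\langle\theta,\cdot\rangle$ on $\mathcal U$. Therefore

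$$\frac d{dt}\tfrac12\|\theta\|^2=\langle\theta,u(p)-u^*\rangle\le0.$$

Since $\theta(0)=0$, the error $e$ stays in $Z$. Hence $\|p\|\le1+6m^{5(2^{d-1}-1)}$.

*2) Lower bound.* Call a boundary point *smooth* if it has a unique outer unit normal. Suppose a causal controller has factor $c$ for $(\mathcal U,\mathcal B)$, and $\mathcal U$ has $N$ smooth points with distinct normals. We prove

$$N\le(4c+2)^d.\tag{12}$$

Keep at least $N/2^d$ of these points $y_i$ whose normals $\theta_i$ lie in one closed orthant. For $i\ne j$,

$$g_{ij}:=\sqrt{1-\langle\theta_i,\theta_j\rangle^2}\ge\|\theta_i-\theta_j\|/\sqrt2.$$

Let $z_{ji}$ be the unit vector orthogonal to $\theta_j$ with $\langle\theta_i,z_{ji}\rangle=g_{ij}$.

Fix $\delta>0$. To each word $i_1\dots i_k$ with distinct consecutive letters, associate the load

$$\ell=-y_{i_h}-(g_h-\delta)\theta_{i_h}/T\quad\text{on }[(h-1)T,hT),\qquad1\le h\le k,$$

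where $g_1=0$ and $g_h=g_{i_{h-1}i_h}$ for $h>1$. After time $kT$, put $\ell=-y_{i_k}$.

These loads are admissible for large $T$. To see this, let $p^*$ interpolate linearly between $p^*(0)=0$, $p^*(hT)=z_{i_hi_{h+1}}$ for $0<h<k$, and $p^*(t)=0$ for $t\ge kT$. On stage $h$ its torque is $y_{i_h}+w/T$, where

$$w=p^*(hT)-p^*((h-1)T)+(g_h-\delta)\theta_{i_h},\qquad\langle\theta_{i_h},w\rangle=-\delta.$$

Since $y_{i_h}$ is smooth, this torque lies in $\mathcal U$ for large $T$. Only finitely many vectors $w$ occur, so one $T$ serves all words.

Let $A_i\ge-c$ be the infimum of $\langle\theta_i,p(kT)\rangle$ over all words ending in $i$. Choose such a word whose terminal momentum $p^{(i)}$ satisfies $\langle\theta_i,p^{(i)}\rangle\le A_i+\delta$.

Append the letter $i$ to the word chosen for $j\ne i$. By causality, the new stage starts at $p^{(j)}$. Since $\langle\theta_i,u-y_i\rangle\le0$ on $\mathcal U$,

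$$A_i\le\langle\theta_i,p^{(j)}\rangle-g_{ij}+\delta.$$

Thus $\langle\theta_i,p^{(j)}-p^{(i)}\rangle\ge g_{ij}-2\delta$. Adding the same inequality with $i,j$ exchanged gives

$$\|\theta_i-\theta_j\|\,\|p^{(i)}-p^{(j)}\|\ge\sqrt2\,\|\theta_i-\theta_j\|-4\delta.$$

For small $\delta$, the points $p^{(i)}\in c\mathcal B$ are therefore $1$-separated. By volume there are at most $(2c+1)^d$ of them, which proves (12).

Relative interior points of facets are smooth, so (12) gives the stated lower bound. A body is the intersection of its supporting half-spaces at smooth points [17, Thm. 18.8]. So a finite factor forces $\mathcal U$ to be a polytope. By (3), finiteness does not depend on $\mathcal K$. ∎

### D. Proof of Theorem 3

A linear image of a box has $n$ edge directions. John's theorem, (3) and Theorem 2 give

$$c_n\le7\sqrt n\,n^{5(2^{n-1}-1)}\le n^{5\cdot2^{n-1}}.$$

For the lower bound, write $c^*(\mathcal U)=\sup_{\mathcal K}c_0(\mathcal U,\mathcal K)$. This quantity is invariant under linear isomorphisms. The set $\Sigma$ below is the fibre polytope of Billera and Sturmfels [18]. The lemma shows that passing to it cannot increase $c^*$.

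**Lemma 2.** Let $\mathcal U=\sum_j[-a_j,a_j]\subset\mathbb R\times\mathbb R^{d-1}$ be a body, with $d\ge2$, $a_j=\omega_j(1,h_j)$ and $\omega_j>0$. Put $A=\sum_j\omega_j$ and

$$\Sigma=\frac1A\sum_{i<j}\omega_i\omega_j\,[h_j-h_i,\ h_i-h_j].$$

Then $\Sigma$ is a body in $\mathbb R^{d-1}$ and $c^*(\Sigma)\le c^*(\mathcal U)$.

*Proof.* The $h_j$ affinely span $\mathbb R^{d-1}$, so $\Sigma$ is a body.

*Step 1: $\Sigma$ is the average section.* For $|s|\le A$, let $\mathcal U_s=\{w:(s,w)\in\mathcal U\}$ and

$$f_x(s)=\max_{w\in\mathcal U_s}\langle x,w\rangle=\max\Big\{\sum_jt_j\langle h_j,x\rangle:\ |t_j|\le\omega_j,\ \sum_jt_j=s\Big\}.$$

Order the indices by decreasing $\langle h_j,x\rangle$. As $s$ increases, an optimiser raises $t_1,t_2,\dots$ in turn from $-\omega_j$ to $\omega_j$. So $f_x$ is concave and piecewise linear, and

$$\int_{-A}^At_j\,ds=2\omega_j\Big(\sum_{i>j}\omega_i-\sum_{i<j}\omega_i\Big).$$

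Consequently,

$$\frac1{2A}\int_{-A}^Af_x\,ds=\frac1A\sum_{i<j}\omega_i\omega_j|\langle h_i-h_j,x\rangle|=\max_{w\in\Sigma}\langle x,w\rangle.\tag{13}$$

The means of measurable selections $s\mapsto w(s)\in\mathcal U_s$ form a compact convex set. By (13), this set is $\Sigma$.

*Step 2: a controller for $\Sigma$.* Fix a symmetric body $\mathcal K'\subset\mathbb R^{d-1}$ and a number $c>c^*(\mathcal U)$. Let $P\supset\Sigma$ be the projection of $\mathcal U$ to $\mathbb R^{d-1}$, and choose $\kappa$ with $2P\subset\kappa\mathcal K'$. For each integer $k\ge1$, take a causal controller with factor $c$ for $\mathcal U$ and

$$\mathcal K_k=[-k^{-2},k^{-2}]\times(1+\kappa/k)\mathcal K'.$$

Let $s_k(t)$ be the sawtooth of period $1/k$ that rises linearly from $-A$ to $A$. Given a load $\ell'$ in $\mathbb R^{d-1}$, let $(u_k^0,u_k')$ be the response of the $k$-th controller to $(-s_k,\ell')$.

Let $u'$ be the weak-$*$ limit of $u_k'$ in $L^\infty$ along a free ultrafilter, fixed once for all loads. Restriction to $[0,t]$ is weak-$*$ continuous. Hence $\ell'\mapsto\Pi_\Sigma u'$ is a causal controller.

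*Step 3: its factor.* Let $\ell'$ be $0$-admissible for $(\Sigma,\mathcal K')$, with comparator torque $u^*$. By Step 1, on each period there is a selection $w(t)\in\mathcal U_{s_k(t)}$ with the same mean as $u^*$.

Under the load $(-s_k,\ell')$, the torque $(s_k,w)$ keeps the first momentum coordinate at zero. It changes the remaining comparator momentum by an element of $2P/k$. So this load is admissible for $(\mathcal U,\mathcal K_k)$, and for all $t$,

$$\Big|\int_0^t(u_k^0-s_k)\Big|\le ck^{-2},\qquad\int_0^t(u_k'+\ell')\in c(1+\kappa/k)\mathcal K'.\tag{14}$$

By concavity,

$$\langle x,u_k'\rangle\le f_x(u_k^0)\le f_x(s_k)+f_x'(s_k)(u_k^0-s_k).$$

On a bounded interval $I$, the function $f_x'(s_k(t))$ is a uniformly bounded step function with $O(k)$ steps. By (14), the last term has integral $O(1/k)$ over $I$. By (13), the mean of $f_x(s_k)$ over $I$ tends to $\max_\Sigma\langle x,\cdot\rangle$.

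So the mean of $u'$ over every interval lies in $\Sigma$. Thus $u'\in\Sigma$ a.e., and the projection does nothing. The limit of (14) gives $\int_0^t(u'+\ell')\in c\mathcal K'$. ∎

Any linear functional that vanishes on no generator can serve as the first coordinate in Lemma 2. If $H$ is its kernel, the generator lines of $\Sigma$ are $(L+L')\cap H$, where $L,L'$ range over distinct generator lines of $\mathcal U$.

To count these lines we use Lovász's formula [19]; a full proof is in [20, Secs. 5–7]. For a finite family $\mathcal P$ of two-dimensional subspaces of a real vector space and a generic hyperplane $H$,

$$\dim\sum_{P\in\mathcal P}(P\cap H)=\min\sum_i\Big(\dim\sum_{P\in\mathcal P_i}P-1\Big),\tag{15}$$

where the minimum is over partitions $\{\mathcal P_i\}$ of $\mathcal P$. One generic $H$ serves all subfamilies of a given finite family.

**Lemma 3.** For $n\ge4$, applying Lemma 2 to $[-1,1]^n$ with $n-4$ successive generic hyperplanes yields a four-dimensional zonotope with at least $\exp(2^{n-3}/n)$ distinct generator lines.

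*Proof.* Give each coordinate axis weight one. At each step, every ordered pair of distinct lines $L,L'$ contributes the product of its weights to the line $(L+L')\cap H$.

We claim that after $k$ steps, the lines in any subspace of dimension $j\ge1$ have total weight at most $(j+k)^{2^k}$. This holds for $k=0$.

For the induction, apply (15) to the planes $L+L'$ whose intersections with $H$ lie in the given subspace. They split into classes with spans of dimensions $j_i+1$, where $j_i\ge1$ and $\sum_ij_i\le j$. Both lines of a contributing pair lie in the span of their class. So the new weight is at most

$$\sum_i(j_i+1+k)^{2^{k+1}}\le(j+k+1)^{2^{k+1}}.$$

The last inequality holds because $(x+k+1)^{2^{k+1}}/x$ is nondecreasing for $x\ge1$. This proves the claim.

In particular, a single line has weight at most $(k+1)^{2^k}$. The total weight $W_k$ therefore satisfies

$$W_0=n,\qquad W_{k+1}\ge W_k\big(W_k-(k+1)^{2^k}\big).$$

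For $k\le n-5$ we have $(n-1)(k+1)\ge(k+2)^2$. Induction then gives

$$W_k\ge(n-1)^{2^k}+(k+1)^{2^k},\qquad0\le k\le n-4.$$

At $k=n-4$, the number of lines is thus at least $\big(\frac{n-1}{n-3}\big)^{2^{n-4}}\ge\exp(2^{n-3}/n)$. ∎

Let the zonotope of Lemma 3 have $N$ facets. Each generator line is parallel to an edge, and in dimension four each edge direction is determined by three facet normals. So $N^3\ge\exp(2^{n-3}/n)$. Theorem 2 and Lemma 2 give

$$c^*([-1,1]^n)\ge\tfrac14\Big(\exp\frac{2^n}{96n}-2\Big).$$

Finally, the John ellipsoid of any symmetric body $\mathcal K$ equals $M\mathcal B$ for a symmetric positive-definite $M$. With $\mathcal V=[-1,1]^n$,

$$n^{-1/2}M\mathcal V\subset\mathcal K\subset n^{1/2}M\mathcal V.$$

By (3), $c^*([-1,1]^n)\le n\,c_n$, which proves the lower bound. ∎

### E. Proof of Theorem 4

Take a comparator of an $\varepsilon$-admissible load. Put $e=p-p^*$, $\mu=\lambda(e)$ and $\nu=S^{-1}p^*/R$. Then $\|\nu\|\le\sqrt d/R\le1$.

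*1) A dissipation inequality.* For $|y|\le1$,

$$|\sinh(x+y)-\sinh x|\le(e^{|y|}-1)\cosh x\le2|y|(1+|\sinh x|).$$

Hence $\|\lambda(p)-\mu\|\le2\sqrt d\,(1+\|\mu\|)/R$.

Suppose $\mu\ne0$. The point $w=u^*-\varepsilon\mu/\|\mu\|$ lies in $(1-\varepsilon)\mathcal U+\varepsilon\mathcal B\subset\mathcal U$. The projection inequality for (7) gives

$$\langle\lambda(p),u-w\rangle\le\frac\varepsilon d\langle u,w-u\rangle\le\frac{\varepsilon\|w\|^2}{4d}\le\frac\varepsilon4.$$

Since $\|u-w\|\le2\sqrt d$,

$$\langle\mu,u-u^*\rangle\le\frac\varepsilon4+\frac{4d}R(1+\|\mu\|)-\varepsilon\|\mu\|\le\frac\varepsilon2(1-\|\mu\|).\tag{16}$$

This also holds when $\mu=0$.

*2) Nested Lyapunov functions.* We prove by downward induction on $k$ that, at all times,

$$\|(\mu_{k+1},\dots,\mu_d)\|\le L_k:=(7d/\varepsilon)^{d-k}.$$

The case $k=d$ is trivial. Assume the bound for some $k\ge1$, and set

$$V_k=R\sum_{i\le k}s_i\Big(\cosh\frac{e_i}{Rs_i}-1\Big).$$

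By (16) and the induction hypothesis,

$$\dot V_k=\sum_{i\le k}\mu_i(u_i-u_i^*)\le\frac\varepsilon2(1-\|\mu\|)+2\sqrt d\,L_k.$$

The right side is nonpositive when $\|\mu\|\ge5\sqrt d\,L_k/\varepsilon$. Since $s_i\le s_k$ for $i\le k$ and $\cosh x-1\le|\sinh x|$, we also have $V_k\le Rs_k\sqrt d\,\|\mu\|$.

Starting from zero, $V_k$ therefore never exceeds $5Rs_kdL_k/\varepsilon$. Its $k$-th term gives $|\mu_k|\le1+5dL_k/\varepsilon$. Thus

$$\|(\mu_k,\dots,\mu_d)\|\le L_k+1+5dL_k/\varepsilon\le L_{k-1},$$

which completes the induction.

At $k=0$ we obtain $|e_i|/(Rs_i)\le\operatorname{arsinh}L_0\le d\ln(21d/\varepsilon)$. Hence

$$\|S^{-1}p\|\le\sqrt d+Rd^{3/2}\ln(21d/\varepsilon)\le17\,d^{5/2}\varepsilon^{-1}\ln(21d/\varepsilon).$$

Since $S\mathcal B\subset\mathcal K$, the theorem follows. ∎
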